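\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\LF}{\mathrm{LTL}^+(\F)}
\newcommand{\LFX}{\mathrm{LTL}^+(\F,\X)}
\newcommand{\PS}{\textup{\textsc{PSpace}}}
\newcommand{\ES}{\textup{\textsc{ExpSpace}}}
\newcommand{\EES}{\textup{\textsc{2ExpSpace}}}

\title{Tight Lower Bounds for Eventuality Objectives\\ on One-counter Game Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
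On one-counter games with weights in $\{-1,0,1\}$, Vester showed that model-checking is \PS-complete for the quantitative alternating-time logic QATL and \EES-complete for QATL$^*$. We prove that the first bound does not survive conjunctions of eventualities, and that the second cannot be lowered even for negation-free formulas built from ``eventually'' and ``next''. Deciding whether one of two players can force a visit to every control state in a given list is \ES-complete, although this takes polynomial time on finite arenas. Hence QATL with Boolean combinations of temporal operators is \ES-complete. Games with positive objectives built from ``eventually'' and ``next'' are \EES-complete. Without ``next'' they are \ES-complete for unit weights and \EES-complete for binary weights, whereas on finite arenas they are in \PS. Finally, CTL$^*$ model-checking is \ES-hard on a fixed one-counter process with two states. In all these results the objective or formula is part of the input.
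\end{abstract}

\section{Introduction}

One-counter games are among the simplest infinite-state models of a system that interacts with its environment. Two players move a token on a finite graph whose edges update a counter, and the counter may not become negative. Vester \cite{Ves14} studied model-checking of the logics QATL and QATL$^*$ on these games. They extend ATL and ATL$^*$ \cite{AHK02} with constraints on the counter value. For unit weights he showed that QATL is \PS-complete, like plain reachability, and that QATL$^*$ is \EES-complete, already for games with LTL objectives. Two exponentials separate these bounds, and many common specifications lie between the two logics. One may therefore hope to extend the first bound to a larger logic, or to lower the second for simple objectives.

Finite arenas give reasons for this hope. Consider the requirement that each of the control states $T_1,\dots,T_k$ is visited, in any order:
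\[
\coal{\{\texttt{ctrl}\}}\,(\F T_1\wedge\dots\wedge\F T_k).
\]
Without a counter it can be checked in polynomial time \cite{FH10}. Even arbitrary nestings of $\F$, $\wedge$ and $\vee$ stay in \PS{} \cite{MT02}. We show that one counter changes this considerably.

The following example illustrates why. Let a play pass through $m$ consecutive binary choices, so that the set of visited states spells an $m$-bit number $M$. If the objective can ask whether a particular state was visited, then the players can settle a claim about the counter value modulo $M$ while counting down. A game of size polynomial in $m$ thus has access to $2^m-1$ moduli, whose least common multiple is doubly exponential. The difficulty is that a visit cannot be undone. This memory can be written only once, so it offers no evident way to run a binary counter or to store successive configurations of a machine.

\subsection{Contribution}

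We prove three lower bounds, each of which is tight.
\begin{itemize}
\item Forcing a visit to every state in a given list is \ES-complete in two-player one-counter games, already with unit weights. So is model-checking QATL$^+$, which allows Boolean combinations of temporal operators under a strategic quantifier (Theorem~\ref{thm:visit}). By the space hierarchy theorem, the polynomial-space bound for QATL cannot be extended to the formula displayed above.
\item Games with objectives built from propositions by $\F,\X,\wedge,\vee$ are \EES-complete with unit weights. With binary weights, $\F,\wedge,\vee$ suffice. With unit weights and without $\X$ we give an \ES{} algorithm, which also handles Boolean combinations of such objectives (Theorem~\ref{thm:nested}).
\item CTL$^*$ model-checking is \ES-hard on a fixed process with two states and four transitions (Theorem~\ref{thm:ctl}).
\end{itemize}
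All three come from one encoding of exponential-space computations. It is an infinite word in which the letter at any position is certified by a single congruence with a short modulus. Section~\ref{sec:concl} has a table of the results on games.

\subsection{Related work}

With unit weights, one-counter reachability and parity games are \PS-complete \cite{BJK10,Ser06}. With binary weights they are \ES-complete \cite{Hun15}; see \cite{JOS20} for a direct proof. The \EES{} lower bound of \cite{Ves14} uses LTL to maintain an exponentially long tape address, and does not address fragments. The combined complexity of CTL$^*$ on one-counter processes, left open in \cite{Ves14}, was shown to be \ES-complete in \cite{Ves15}. Our addition is that the process can be fixed.

On finite arenas, the fragments we consider were classified in \cite{AL04,MT02,ALM03}, and conjunctions of reachability objectives were studied in \cite{FH10,BFH26}. We are not aware of earlier tight bounds for them on one-counter games with unit weights.

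Our encoding follows the method of G\"oller and Lohrey \cite{GL13}, which was lifted to exponential space for binary weights in \cite{GHOW10}. It combines the serializability of space-bounded computations \cite{Bar89,CF91} with arithmetic on Chinese remainder representations \cite{CDL01}. We apply Barrington's construction a second time, so that one congruence certifies a letter. This is what makes a write-once memory sufficient. Storing an assignment in the set of visited states is as in \cite{AL04,FH10}. Checking a computation backwards while counting down is as in \cite{JS07,Ves14}.

\section{Preliminaries}

A \emph{one-counter game} (OCG) has a finite set $S$ of states, each owned by one player, and transitions $(s,v,s')$ with weights $v\in\{-1,0,1\}$. In a \emph{succinct} one-counter game (SOCG) the weights are integers in binary. A \emph{one-counter process} (OCP) is an OCG with one player. In a configuration $(s,y)\in S\times\mathbb N$, the owner of $s$ picks a transition $(s,v,s')$ with $y+v\ge0$, and the play moves to $(s',y+v)$. There is no zero test. Every state has a transition of non-negative weight, so plays are infinite. States are labelled with propositions, and we also use names of states as propositions.

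To \emph{solve} a game between Verifier and Falsifier with an LTL objective $\varphi$ is to decide whether Verifier can enforce $\varphi$ from a given configuration $(s_0,0)$. The operator $\F$ includes the present position. A \emph{visiting objective} is a formula $\F T_1\wedge\dots\wedge\F T_k$ where each $T_j$ is a single state. The formulas of $\LF$ are built from propositions and their negations by $\wedge,\vee,\F$. Those of $\LFX$ may also use $\X$.

State formulas of QATL$^+$ are Boolean combinations of propositions, counter constraints and formulas $\coal A\psi$. A counter constraint compares the counter value $r$ with a constant, possibly modulo another constant. In $\coal A\psi$, the formula $\psi$ is a Boolean combination of formulas $\X\varphi$ and $\varphi\U\varphi'$ with state formulas $\varphi,\varphi'$. It says that the coalition $A$ has a strategy, with perfect recall, that enforces $\psi$. We write $\E$ for the existential path quantifier of CTL$^*$.

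\begin{proposition}\label{prop:known}
\textup{(a)} OCGs with parity objectives can be solved in \PS{} \cite{Ser06}.
\textup{(b)} OCGs and SOCGs with LTL objectives can be solved in \EES{} \cite{Ves14}.
\end{proposition}

In our constructions a transition has weight $0$ unless another weight is given. A \emph{sink} is a state whose only transition is a loop. The games have sinks $\nm{win}$ and $\nm{lose}$. Verifier \emph{resigns} by moving to $\nm{lose}$, and Falsifier by moving to $\nm{win}$. In an OCG, a transition of weight $v$ with $|v|>1$ abbreviates a path of $|v|$ unit steps. Its inner states belong to the moving player, who may resign at each of them and must do so if the next step is disabled.

\section{Words covered by arithmetic progressions}

We describe an infinite word $u=u(0)u(1)\cdots$ by listing, succinctly, progressions on which it is constant.

\begin{definition}
A \emph{cover} of $u\in\Gamma^\omega$ consists of a number $m$ and, for each $a\in\Gamma$, a CNF formula $C_a$ over variables $v_0,\dots,v_{N-1}$. The first $m$ variables are read as a number $M$ and the next $m$ as a number $c$. We require that
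\begin{itemize}
\item every satisfying assignment of $C_a$ has $c<M$, and
\item $u(y)=a$ if and only if some satisfying assignment of $C_a$ has $y\bmod M=c$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:cover}
There is a deterministic finite automaton $\mathcal D=(Q,\Gamma,\delta,q_0)$ with two absorbing states $\nm{acc}$ and $\nm{rej}$ and the following property. For every $L\in\ES$ one can compute from $w$, in logarithmic space, a cover of a word $u\in\Gamma^\omega$ such that the run of $\mathcal D$ on $u$ reaches $\nm{acc}$ if $w\in L$ and reaches $\nm{rej}$ otherwise. The number $N$ of variables is the least power of two above a fixed polynomial in $|w|$.
\end{proposition}

The idea is to write acceptance of $w$ as a product of doubly exponentially many permutations. The $x$th factor is computed in polynomial space from residues of $x$ modulo short primes. That computation is in turn written as a product, in which each factor depends on one residue only. The proof is in Appendix~\ref{app:cover}.

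\section{Visiting objectives and QATL$^+$}

Fix $L\in\ES$, an input $w$, and the cover of $u$ from Proposition~\ref{prop:cover}. We first build a game with an auxiliary winning condition and then turn that condition into a visiting objective.

\subsection{A game with commitments}\label{sec:commit}

In the OCG $\mathcal H_w$, Verifier spells out $u$ while the counter records the position. He may resign in all his states other than sinks. The states of $\mathcal D$ belong to him, except that $\nm{acc}$ is the sink $\nm{win}$ and $\nm{rej}$ is the sink $\nm{lose}$. The initial state is $q_0$. From a non-sink $q\in Q$ he moves to a Falsifier state $(q,a)$ with $a\in\Gamma$ of his choice. Falsifier either moves to $\delta(q,a)$ with weight $+1$, or challenges by entering a module $\mathcal K_a$.

The module $\mathcal K_a$ starts with a \emph{commitment}. For $j=0,\dots,N-1$ in this order, Verifier passes from a choice state through one of his states $\nm{set}_{a,j,0}$ and $\nm{set}_{a,j,1}$. This assigns a value to $v_j$. The module also has sinks $\nm{ask}_{a,j,b}$. The winning condition is:
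\begin{center}
Verifier wins if the play reaches $\nm{win}$, or reaches $\nm{ask}_{a,j,b}$ after visiting $\nm{set}_{a,j,b}$.
\end{center}

The rest of the module checks the assignment. Take new variables $z_0,\dots,z_{m-1}$, write $M_i$ and $c_i$ for the bits of $M$ and $c$, and put
\[
\nm{inc}_i=z_i\oplus\bigwedge_{j<i}z_j,\qquad
\nm{next}_i=\nm{inc}_i\wedge\bigvee_{j<m}(\nm{inc}_j\oplus M_j),\qquad
\Theta=C_a\wedge\bigwedge_{i<m}(c_i\leftrightarrow z_i).
\]
For a fixed $M$, define $m$-bit numbers by $z(0)=0$ and $z(y+1)=\nm{next}(M,z(y))$. If $M\ge1$ then $z(y)=y\bmod M$.

Write $\Theta$, $\nm{next}_i$ and $\neg\nm{next}_i$ in negation normal form and add their syntax trees to the game. Verifier chooses at disjunctions and Falsifier at conjunctions. A literal saying $v_j=b$ is identified with the sink $\nm{ask}_{a,j,b}$. A literal saying $z_i=b$ is identified with a Verifier state $\nm{bit}_{i,b}$, which has the following transitions.
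\begin{itemize}
\item A transition of weight $-1$ leads to the root of $\nm{next}_i$ if $b=1$, and to the root of $\neg\nm{next}_i$ if $b=0$.
\item If $b=0$, a transition leads to a Falsifier state $\nm{zero}$. From there Falsifier can move to $\nm{lose}$ with weight $-1$, or to $\nm{win}$.
\end{itemize}
After the commitment the play moves to the root of $\Theta$. Each module has its own copy of all these states. The game $\mathcal H_w$ is computable in logarithmic space.

\begin{lemma}\label{lem:commit}
Verifier wins $\mathcal H_w$ if and only if $w\in L$.
\end{lemma}

\begin{proof}
Fix a completed commitment. We show by induction on $y$ that Verifier wins from $(\nm{bit}_{i,b},y)$ exactly when bit $i$ of $z(y)$ is $b$. For $y=0$ all decrements are disabled, so he wins exactly when he can move to $\nm{zero}$, that is, when $b=0$. For $y>0$ a move to $\nm{zero}$ loses, so he must decrement. By the induction hypothesis he wins from a leaf of the syntax tree exactly when its literal is true of the commitment and $z(y-1)$. Hence he wins from the root exactly when $\nm{next}_i(M,z(y-1))=b$.

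It follows that he wins from the root of $\Theta$ with counter value $y$ exactly when $C_a$ holds and $c=z(y)$. Since $C_a$ implies $M\ge1$, he wins $\mathcal K_a$ with counter value $y$ exactly when $u(y)=a$.

If $w\in L$, Verifier announces the true letters. He wins any challenge and otherwise reaches $\nm{acc}$. If $w\notin L$, Falsifier challenges the first false letter. If there is none, the play ends in $\nm{lose}$.
\end{proof}

\subsection{From commitments to visits}

Enumerate all states $\nm{set}_{a,j,b}$ as $T_1,\dots,T_k$. Let $\nm{ask}_e$ be the sink that corresponds to $T_e$, and let $\nm{ask}_0=\nm{win}$. On reaching $\nm{ask}_e$, Verifier should be able to visit every target except $T_e$. The control state is forgotten on entering a target, so we keep $e$ in the counter. The OCG $\mathcal H'_w$ arises from $\mathcal H_w$ by the following changes, where $e$ ranges over $0,\dots,k$ and $j$ over $1,\dots,k$.
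\begin{enumerate}
\item In the commitment, the transition into $T_j$ gets weight $k+1$, and the transition that continues from $T_j$ gets weight $-(k+1)$.
\item The sink $\nm{ask}_e$ is replaced by a Verifier state with a loop of weight $-1$ and a transition to a new Falsifier state $h_e$.
\item From $h_e$, Falsifier moves to $\nm{lose}$ with weight $-1$, or to a new Verifier state $h'_e$.
\item From $h'_e$ there is a transition of weight $e$ to every $T_j$ with $j\ne e$. From every $T_j$ there is a transition of weight $-e$ to $h_e$.
\end{enumerate}

\begin{lemma}\label{lem:visit}
Verifier can enforce $\F T_1\wedge\dots\wedge\F T_k$ in $\mathcal H'_w$ if and only if he wins $\mathcal H_w$.
\end{lemma}

\begin{proof}
During the commitment a target is entered with counter value at least $k+1$. If Verifier leaves it for some $h_e$, the counter is still positive and Falsifier moves to $\nm{lose}$. No play of $\mathcal H_w$ visits all targets, so this loses for Verifier. We may therefore assume that the play follows $\mathcal H_w$ until it reaches some $\nm{ask}_e$. If it never does, Verifier loses in both games.

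From $\nm{ask}_e$, Verifier can empty the counter and move to $h_e$. Falsifier must then move to $h'_e$. Verifier can now visit any $T_j$ with $j\neq e$ and return to $(h_e,0)$. Thus he can visit all these targets.

Conversely, let Falsifier move to $\nm{lose}$ whenever he can. Then $h'_e$ is entered only with counter value $0$, and the next target only with value $e\le k$. At that target the transition of weight $-(k+1)$ is disabled, and so are those to $h_{e'}$ with $e'>e$. Those to $h_{e'}$ with $e'<e$ leave a positive counter and lead to $\nm{lose}$. So the play can only return to $(h_e,0)$ or end in $\nm{lose}$. For $e\geq1$ it never enters $T_e$.

Hence Verifier wins from $\nm{ask}_e$ exactly when $e=0$ or $T_e$ was visited earlier. This is the winning condition of $\mathcal H_w$.
\end{proof}

\subsection{Complexity}

The game $\mathcal H'_w$ has polynomial size, so Lemmas~\ref{lem:commit} and~\ref{lem:visit} give \ES-hardness.

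For the upper bound we use the model-checking game of \cite{Ves14} with smaller automata. Let $\coal A\psi$ occur in a QATL$^+$ formula $\varphi$. A deterministic automaton reads the truth values of the outermost state subformulas of $\psi$. It counts positions up to two and records, for each $\X$- or $\U$-formula of $\psi$, whether it is true, false or still pending. Its state is eventually constant and then determines the truth of $\psi$, a pending $\U$-formula being false. It is thus a parity automaton with $2^{O(|\varphi|)}$ states.

In every configuration, the player who defends $\coal A\psi$ announces the current truth values. The opponent may challenge one of them, which starts the game for that subformula. Otherwise the automaton reads them and a transition of the model is chosen, by the defender if the state belongs to $A$ and by the opponent if not. The defender chooses at disjunctions, negation exchanges the roles, and counter constraints are checked by counting down. One copy of each subgame per subformula and defender suffices. The resulting parity OCG has exponential size, even after all weights and constants are expanded into unary. Proposition~\ref{prop:known}(a) now gives the following.

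\begin{theorem}\label{thm:visit}
Solving two-player games with visiting objectives is \ES-complete for both OCGs and SOCGs. The combined complexity of model-checking \textup{QATL}$^+$ is \ES-complete for both as well. The lower bounds use no counter constraints.
\end{theorem}

\section{Nested eventualities}

We now play $\mathcal H_w$ on an exponentially larger scale. This requires a short formula that retrieves one of exponentially many committed bits, and a small arena that simulates exponentially many states.

\subsection{Committing to exponentially many bits}

We separate the committed bits according to the ruler sequence. Let $Z_0=\square$ and $Z_{i+1}=Z_i\,\nm{sep}_i\,Z_i$. For $\beta\in\{0,1\}^{2^h}$, obtain $Z_h(\beta)$ from $Z_h$ by replacing the $j$th box with $\nm{val}_{\beta_j}$, counting from $0$. For a number $j<2^h$ with bits $j_{h-1},\dots,j_0$, let $\pi(j,b)$ be the following word: the letters $\nm{sep}_i$ with $j_i=1$ in decreasing order of $i$, then $\nm{val}_b$, then the letters $\nm{sep}_i$ with $j_i=0$ in increasing order of $i$.

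\begin{lemma}\label{lem:ruler}
The word $\pi(j,b)$ is a subsequence of $Z_h(\beta)$ if and only if $\beta_j=b$.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. The letter $\nm{sep}_{h-1}$ occurs once in $Z_h(\beta)$, in the middle. If $j_{h-1}=1$, it is the first letter of $\pi(j,b)$, and the rest must embed into the right half. If $j_{h-1}=0$, it is the last letter, and the rest must embed into the left half. In both cases the rest is the pattern for the remaining bits of $j$.
\end{proof}

As an intermediate model, a \emph{register game} is an OCG with Boolean registers $1,\dots,\ell$, which are initially $0$. Every non-sink state $s$ reads one register $i(s)$. A transition from $s$ carries a pair $(b,b')$. It is available only if that register holds $b$, and it overwrites the register with $b'$. For each $b$ there must be a transition of non-negative weight. A deterministic polynomial-space computation can be carried out by polynomially many states and registers, with all weights $0$.

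\begin{proposition}\label{prop:reg}
Solving register games with $\LF$ objectives is \EES-hard.
\end{proposition}

\begin{proof}
Let $L\in\EES$. Padding each input $w$ to a word $\hat w$ of length $2^{\mathrm{poly}(|w|)}$ gives a language in \ES. By Lemma~\ref{lem:commit}, Verifier wins the corresponding game $\mathcal H_{\hat w}$ exactly when $w\in L$. This game is computable from $\hat w$ in logarithmic space. So its states have names of length polynomial in $|w|$, and their owners, types and transitions are computable from $w$ in polynomial space. It has $N=2^h$ variables, where $h$ is polynomial in $|w|$ and computable in polynomial time.

Our register game keeps the name of the current state of $\mathcal H_{\hat w}$ in its registers. In each round it computes the owner, who writes a weight and a successor bit by bit. If these do not form a transition, he must resign. Otherwise he applies the weight to the counter or resigns. The sinks $\nm{win}$ and $\nm{lose}$ are simulated by sinks with the same names. Apart from these, labels occur only as follows, one per state.
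\begin{itemize}
\item On simulating $\nm{set}_{a,j,b}$, the game passes a state labelled $\nm{val}_b$. If $j<N-1$, it then passes a state labelled $\nm{sep}_i$, where $i$ is the number of trailing ones of $j$.
\item On simulating $\nm{ask}_{a,j,b}$, it passes states labelled $\nm{adr}_{i,j_i}$ for all $i<h$, and enters a sink $\nm{end}_b$.
\end{itemize}
A commitment to $\beta$ therefore produces the labels $Z_h(\beta)$. Define
\begin{gather*}
\nm{Seq}(\alpha_1,\dots,\alpha_n)=\F(\alpha_1\wedge\F(\alpha_2\wedge\dots\wedge\F\alpha_n)),\\
\lambda_i=\nm{sep}_i\vee\F\,\nm{adr}_{i,0},\qquad \rho_i=\nm{sep}_i\vee\F\,\nm{adr}_{i,1},\\
\theta=\F\,\nm{win}\ \vee\bigvee_{b\in\{0,1\}}\big(\F\,\nm{end}_b\wedge\nm{Seq}(\lambda_{h-1},\dots,\lambda_0,\nm{val}_b,\rho_0,\dots,\rho_{h-1})\big).
\end{gather*}

A play that reaches neither sink $\nm{end}_b$ satisfies $\theta$ exactly when it reaches $\nm{win}$. Now consider a play that simulates $\nm{ask}_{a,j,b}$. It contains exactly one commitment $\beta$, which is complete. If $j_i=1$, then $\lambda_i$ is equivalent to $\nm{sep}_i$ along the play, and $\rho_i$ holds throughout the commitment. If $j_i=0$, the roles are exchanged. As $\F$ includes the present, a condition that holds throughout the commitment can share its position with a neighbouring one. So the $\nm{Seq}$ formula holds exactly when $\pi(j,b)$ is a subsequence of $Z_h(\beta)$. By Lemma~\ref{lem:ruler} this means $\beta_j=b$. Thus $\theta$ expresses the winning condition of $\mathcal H_{\hat w}$.
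\end{proof}

This analysis of $\theta$ remains valid if we insert into plays further states that carry none of its propositions. Moreover, $\theta$ holds on a play that is diverted to $\nm{win}$ and fails on one that is diverted to $\nm{lose}$.

\subsection{Removing the registers}

There are two ways to remove the registers. Both use familiar devices; compare \cite{Hun15} for the first and \cite{MT02} for the second.

\paragraph{Binary weights.}
Represent the counter value $y$ and register contents $R_1,\dots,R_\ell$ by the number $2^\ell y+\sum_i2^{i-1}R_i$. To simulate a transition with weight $v$, register $i$ and pair $(b,b')$, its owner first announces it, and the opponent may challenge. Without a challenge, the owner resigns or takes a transition of weight $2^\ell v+(b'-b)2^{i-1}$. If $R_i=b$, this transition is enabled exactly when $y+v\ge0$, and it updates the representation correctly.

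After a challenge, the owner subtracts $2^\ell$ as often as he likes, then subtracts $0$ or $2^{j-1}$ for each register $j\ne i$, and then subtracts $b\,2^{i-1}$. He may resign at each step. Finally the opponent either subtracts $1$ and enters the sink in which the owner loses, or resigns. The owner wins the challenge exactly when he can reach $0$, that is, when $R_i=b$. Wrong announcements and wrong challenges both lose. So this SOCG with objective $\theta$ has the same winner as the register game.

\paragraph{The next operator.}
Replace each step from a non-sink state $s$ by a round with positions $0,\dots,\ell+1$. Position $0$ carries the labels of $s$. For $j=1,\dots,\ell$, Falsifier announces the value $c$ of register $j$ by choosing for position $j$ a state labelled $\nm{reg}_{j,c}$. The control state remembers $s$ and the value announced for $i(s)$. The owner of $s$ then picks a transition $t$ that is available for this value. He moves, with the weight of $t$, to a state labelled $t$ at position $\ell+1$. The play continues at the target of $t$.

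Let $t(j,c)$ be the value of register $j$ after $t$ if it was $c$ before, and let
\[
\nm{err}=\bigvee_j\X^j\nm{reg}_{j,1}\ \vee\ \bigvee_{t,j,c}\F\big(\X^j\nm{reg}_{j,c}\wedge\X^{\ell+1}t\wedge\X^{\ell+2+j}\nm{reg}_{j,1-t(j,c)}\big).
\]
If all announcements are correct then $\nm{err}$ is false, and a first incorrect announcement makes it true. With the objective $\nm{err}\vee\theta\in\LFX$, Falsifier must therefore announce correctly. So this OCG has the same winner as the register game.

\subsection{Complexity}

Both transformations take polynomial time, and Proposition~\ref{prop:known}(b) matches the resulting lower bounds. One of the two features is needed, by the following result, which is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
OCGs whose objective is a Boolean combination of $\LF$ formulas can be solved in \ES.
\end{proposition}

Visiting objectives belong to $\LF$, so together with Theorem~\ref{thm:visit} we obtain the following.

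\begin{theorem}\label{thm:nested}
Solving two-player games with $\LFX$ objectives is \EES-complete for both OCGs and SOCGs. For $\LF$ objectives, and for their Boolean combinations, it is \ES-complete for OCGs and \EES-complete for SOCGs.
\end{theorem}

\section{Model-checking CTL$^*$ on a fixed process}

A cover can also be checked along a single path. We start with a fixed OCP $\mathcal O$ whose states are $\nm{init}$, $\nm{tick}$, $b_0$, $b_1$ and the pairs $(q,a)\in Q\times\Gamma$. For all values of the indices it has the transitions
\begin{gather*}
\nm{init}\xrightarrow{0}(q_0,a),\qquad (q,a)\xrightarrow{+1}(\delta(q,a),a'),\qquad (q,a)\xrightarrow{0}\nm{tick},\\
\nm{tick}\xrightarrow{0}b_i,\qquad b_i\xrightarrow{0}b_j,\qquad b_i\xrightarrow{-1}\nm{tick}.
\end{gather*}
Take the cover of $u$ from Proposition~\ref{prop:cover}. Read the variable $v_j$ as the formula $\X^{j+1}b_1$, which defines $M$ and $c$. Define $M'$ and $c'$ in the same way from $\X^{N+j+2}b_1$. The following formulas have polynomial size, with sums taken without overflow:
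\begin{align*}
\nm{blk}&=\nm{tick}\wedge\textstyle\bigwedge_{j=1}^N\X^j(b_0\vee b_1),\\
\nm{step}&=\X^{N+1}\nm{blk}\wedge M'=M\wedge\big(c=c'+1\vee(c=0\wedge M=c'+1)\big),\\
\nm{test}_a&=\nm{blk}\wedge C_a\wedge\big((\nm{tick}\to\nm{step})\U(\nm{tick}\wedge r=0\wedge c=0)\big),\\
\varphi&=\nm{init}\vee\textstyle\bigvee_{q\ne\nm{rej},\,a\in\Gamma}\big((q,a)\wedge\X\,\nm{test}_a\big).
\end{align*}
A play from $(\nm{tick},y)$ satisfies $\nm{test}_a$ exactly when it starts with $y+1$ blocks such that the first satisfies $C_a$, the number $M$ is constant, $c$ decreases by one modulo $M$ from block to block, and the last block has $c=0$. Such a play exists exactly when $u(y)=a$. Hence $\E\varphi$ holds at $\nm{init}$, at those $((q,a),y)$ with $q\neq\nm{rej}$ and $u(y)=a$, and nowhere else. So $(\nm{init},0)$ satisfies $\E\G\,\E\varphi$ exactly when $w\in L$.

Now let $\mathcal W$ be the OCP with states $\nm{up}$ and $\nm{down}$. From either state it can move to $\nm{up}$ with weight $+1$ and to $\nm{down}$ with weight $-1$. Number the transitions of $\mathcal O$ as $(s_i,d_i,s'_i)$ for $i\ge1$. Encode the $i$th by the word $\nm{up}^{i+1}\nm{down}^{i+1-d_i}$, and let $n_i$ be its length. This word can be executed from $(\nm{down},y)$ exactly when $y+d_i\ge0$, and it changes the counter by $d_i$.

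Let $\kappa_i$ say that the current state is $\nm{down}$ and is followed by the $i$th code word and then by $\nm{up}$. Put $\kappa=\bigvee_i\kappa_i$. The plays from $(\nm{down},y)$ that satisfy
\[
\nm{legal}_s=\bigvee_{i:\,s_i=s}\kappa_i\ \wedge\ \G\bigwedge_i\Big(\kappa_i\to\X^{n_i}\bigvee_{j:\,s_j=s'_i}\kappa_j\Big)
\]
are exactly the encodings of plays of $\mathcal O$ from $(s,y)$. On them, $\kappa$ holds exactly at the positions that precede a code word. Define a translation that commutes with the Boolean connectives by
\begin{align*}
s^\circ&=\textstyle\bigvee_{i:\,s_i=s}\kappa_i, & (\X\psi)^\circ&=\X\big(\neg\kappa\U(\kappa\wedge\psi^\circ)\big),\\
(r=0)^\circ&=\neg\E\X\,\nm{down}, & (\psi\U\chi)^\circ&=(\kappa\to\psi^\circ)\U(\kappa\wedge\chi^\circ),
\end{align*}
and $(\E\psi)^\circ=\bigvee_i(\kappa_i\wedge\E(\nm{legal}_{s_i}\wedge\psi^\circ))$. By induction, a play of $\mathcal O$ satisfies $\psi$ exactly when its encoding satisfies $\psi^\circ$. Thus $w\in L$ exactly when $(\nm{down},0)$ satisfies $\E(\nm{legal}_{\nm{init}}\wedge(\G\,\E\varphi)^\circ)$. Since $\mathcal O$ is fixed and the rule for $\E$ is used once, this formula has size $O(|\varphi|)$.

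\begin{theorem}\label{thm:ctl}
Model-checking \textup{CTL}$^*$ on the fixed two-state OCP $\mathcal W$ is \ES-hard, already for formulas without counter constraints and with at most three nested path quantifiers.
\end{theorem}

This matches the \ES{} upper bound for arbitrary OCPs \cite{Ves15}.

\section{Concluding remarks}\label{sec:concl}

Table~\ref{tab} compares our results on games with those known for finite arenas. A counter with unit weights does not have a uniform cost. It takes visiting objectives from polynomial time to \ES, and it leaves the complexity of Boolean combinations of $\LF$ formulas unchanged. The encoding of the weights does not matter for visiting objectives or for full LTL, but it costs an exponential for $\LF$, which lies between them.

\begin{table}[ht]
\caption{Complexity of solving two-player games. All entries other than ``in P'' are completeness results. Those without a reference are from Theorems~\ref{thm:visit} and~\ref{thm:nested}.}\label{tab}
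\begin{center}\small
\begin{tabular}{l|lll}
Objective & Finite arenas & OCGs & SOCGs\\\hline
$\F p$ & in P & \PS{} \cite{BJK10,Ser06} & \ES{} \cite{Hun15}\\
Visiting & in P \cite{FH10} & \ES & \ES\\
$\LF$ & \PS{} \cite{MT02} & \ES & \EES\\
\quad Boolean closure & \ES{} \cite{AL04,ALM03} & \ES & \EES\\
$\LFX$ & \ES{} \cite{AL04,MT02} & \EES & \EES\\
LTL & \textsc{2ExpTime} \cite{PR89,ALM03} & \EES{} \cite{Ves14} & \EES{} \cite{Ves14}
\end{tabular}
\end{center}
\end{table}

We leave open the complexity of OCGs whose objectives nest $\F$ and $\G$ freely but use neither $\X$ nor $\U$. It lies between \ES{} and \EES.

\appendix

\section{Full proof of Proposition~\ref{prop:cover}}\label{app:cover}

We need two lemmas. The first combines Savitch's recursion with Barrington's construction \cite{Bar89}, in the manner of \cite{CF91}. Fix a $5$-cycle $\gamma_0$ in the symmetric group $S_5$, and write $[\,\cdot\,]\in\{0,1\}$ for truth values.

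\begin{lemma}\label{lem:bar}
Let $I,J\in\{0,1\}^s$ and $d=2s(s+1)$. For every address $\sigma\in\{1,2,3,4\}^d$ there are $U_\sigma,V_\sigma\in\{0,1\}^s$ and $\gamma_\sigma,\tau_\sigma\in S_5$ with the following property. For every map $f:\{0,1\}^s\to\{0,1\}^s$ with $f(J)=J$, the product
\[
\prod_\sigma\gamma_\sigma^{[f(U_\sigma)=V_\sigma]}\,\tau_\sigma,
\]
taken in lexicographic order, is $\gamma_0$ if iterating $f$ from $I$ reaches $J$, and is $1$ otherwise. The four objects are computable from $\sigma,I,J$ in space $O(\log s)$.
\end{lemma}

\begin{proof}
The iteration reaches $J$ exactly when $f^{2^s}(I)=J$. The statement $f^{2^{i+1}}(U)=V$ is equivalent to $\exists Y\,\forall b\ f^{2^i}(U')=V'$, where $(U',V')$ is $(U,Y)$ for $b=0$ and $(Y,V)$ for $b=1$. Unfolding this $s$ times gives $s(s+1)$ Boolean quantifiers followed by one test $f(U)=V$. Here $U$ is the string $Y$ of the last round with $b=1$, or $I$ if there is none. Likewise $V$ is the string $Y$ of the last round with $b=0$, or $J$ if there is none.

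Add dummy variables to obtain the prefix $(\exists\forall)^{s(s+1)}$. Two levels of NAND gates compute a disjunction of conjunctions. So the statement is the value of a complete binary NAND tree of depth $d$ with the tests at its leaves.

Some $5$-cycle is a commutator of two $5$-cycles \cite{Bar89}, and by conjugation all of them are. For each $5$-cycle $\gamma$, fix $5$-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. For a node $\nu$, a $5$-cycle $\gamma$ and $\tau\in S_5$, we define a word $W(\nu,\gamma,\tau)$ over $S_5$ with product $\gamma^{\mathrm{val}(\nu)}\tau$. At a leaf it is this one letter. At a node with children $\nu0$ and $\nu1$ it is
\[
W(\nu0,\alpha,1)\;W(\nu1,\beta,1)\;W(\nu0,\alpha^{-1},1)\;W(\nu1,\beta^{-1},\gamma\tau).
\]
The product is $\tau$ if both children have value $1$, and $\gamma\tau$ otherwise, as required.

The letters of $W(\mathrm{root},\gamma_0,1)$ are indexed by addresses $\sigma$. A finite automaton reading $\sigma$ finds the pair $(\gamma_\sigma,\tau_\sigma)$. The parities of the digits of $\sigma$ give the leaf, from which $U_\sigma$ and $V_\sigma$ are read off as above.
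\end{proof}

The second lemma recovers an address from residues. It could be replaced by the conversion algorithm of \cite{CDL01}. We use the fractional form of the Chinese remainder theorem that underlies such algorithms, and leave gaps between the addresses so that approximations suffice.

Let $d\geq 2$ and let $7=p_1<\dots<p_d$ be consecutive primes, so that $p_d=d^{O(1)}$. Put $P_k=p_1\cdots p_k$, $P_0=1$ and $P=P_d$. For $x\in\mathbb N$ write $x\bmod P=\sum_{k=1}^da_kP_{k-1}$ with $0\le a_k<p_k$. Call $x$ \emph{good} if all $a_k$ lie in $\{1,2,3,4\}$, and then call $a_d\cdots a_1$ its address. The good numbers below $P$, in increasing order, run through all addresses in lexicographic order. The number $P-1$ is not good.

\begin{lemma}\label{lem:clock}
Given $d$ and oracle access to the residues $x\bmod p_i$, one can decide in space $O(\log d)$ whether $x$ is good, and if so compute any requested digit $a_k$.
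\end{lemma}

\begin{proof}
Let $\xi_k=(x\bmod P_k)/P_k$, so that $\xi_0=0$ and $p_k\xi_k=a_k+\xi_{k-1}$. Let $e_{ik}$ be the inverse of $P_k/p_i$ modulo $p_i$. It is computable in space $O(\log d)$ by multiplying modulo $p_i$. The Chinese remainder theorem gives
\[
\xi_k\equiv\sum_{i\le k}\frac{xe_{ik}\bmod p_i}{p_i}\pmod 1 .
\]
Put $\varepsilon=1/(4p_d)$. By truncating each term to $O(\log d)$ bits, we compute $\eta_k\in[0,1)$ that is within $\varepsilon$ of $\xi_k$ modulo $1$. Let $\eta_0=0$.

We find $a_1,a_2,\dots$ in turn, and stop at the first digit outside $\{1,2,3,4\}$. If $k>1$ and $a_{k-1}\in\{1,2,3,4\}$, then $1/p_d\le\xi_{k-1}<5/7$. Hence $|\eta_{k-1}-\xi_{k-1}|\le\varepsilon$ holds in the reals, as it also does for $k=1$. So $p_k\eta_k-\eta_{k-1}$ is within $(p_k+1)\varepsilon<1/2$ of an integer congruent to $a_k$ modulo $p_k$. Rounding and reducing modulo $p_k$ gives $a_k$. Earlier digits need not be stored.
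\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $L$ be decided by a deterministic machine whose configurations on input $w$ are strings of $s=2^{\mathrm{poly}(|w|)}$ bits. Let $I$ be the initial configuration and $J$ the unique accepting one. Let $f$ be the successor map, where a string without a successor is a fixed point. With the usual encoding, the bits of $I$ and $J$ are computable in space polynomial in $|w|$. So is the test $f(U)=V$, given access to the bits of $U$ and $V$.

\emph{The first product.} Apply Lemma~\ref{lem:bar} and let $\Lambda=S_5\cup\{\#\}$. Define $g:\mathbb N\to\Lambda$ as follows. If $x$ is good, then $g(x)$ is the factor indexed by its address. If $x\equiv-1\pmod P$, then $g(x)=\#$. Otherwise $g(x)=1$. The first $\#$ occurs at $P-1$, and
\begin{equation}\label{eq:prod}
g(0)\,g(1)\cdots g(P-2)=\gamma_0^{[w\in L]}.
\end{equation}
By Lemmas~\ref{lem:bar} and~\ref{lem:clock}, recomputing digits and bits on demand, a deterministic machine $\mathcal T$ computes $g(x)$ from $w$ in polynomial space. It accesses $x$ only through questions ``is $x\bmod p=c$?'', where $p\geq1$ and $c$ are written on its work tape.

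\emph{The second product.} Let the configurations of $\mathcal T$ have $s'=\mathrm{poly}(|w|)$ bits. Let $I'$ be the initial one and $J_\lambda$ the unique halting one with output $\lambda$. The successor map $f_x$ depends on $x$. However, from a string $U$ we can compute in polynomial time a modulus $p(U)$ with $1\le p(U)\le2^{s'}$ such that $f_x(U)$ is computable in polynomial time from $U$ and $x\bmod p(U)$. We take $p(U)=1$ if $U$ asks no question.

For $x\in\mathbb N$ and $\lambda\in\Lambda$, list the factors that Lemma~\ref{lem:bar} gives for $f_x,I',J_\lambda$, and append a marker $\bar\lambda$. The product of these factors is $\gamma_0^{[g(x)=\lambda]}$. Block $x$ is the concatenation of these lists over all $\lambda$, in a fixed order. Its length $B=|\Lambda|\,(4^{2s'(s'+1)}+1)$ does not depend on $x$. Let $u$ be the concatenation of the blocks $0,1,2,\dots$. It is a word over the fixed alphabet $\Gamma=S_5\cup\{\bar\lambda\mid\lambda\in\Lambda\}$.

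\emph{The automaton.} Apart from $\nm{acc}$ and $\nm{rej}$, the states of $\mathcal D$ are pairs $(\alpha,\beta)\in S_5^2$, and $q_0=(1,1)$. A letter $\gamma\in S_5$ leads to $(\alpha,\beta\gamma)$. A marker $\bar\lambda$ changes nothing if $\beta=1$. If $\beta\ne1$ and $\lambda\in S_5$, it leads to $(\alpha\lambda,1)$. If $\beta\ne1$ and $\lambda=\#$, it leads to $\nm{acc}$ when $\alpha\ne1$ and to $\nm{rej}$ when $\alpha=1$. Thus block $x<P-1$ multiplies $\alpha$ by $g(x)$. By \eqref{eq:prod}, block $P-1$ leads to $\nm{acc}$ if $w\in L$ and to $\nm{rej}$ otherwise.

\emph{The cover.} Write a position as $y=Bx+j$ with $0\le j<B$. If offset $j$ holds a marker, put $\hat p_j=1$. If it holds the factor with address $\sigma$ in one of the lists, put $\hat p_j=p(U_\sigma)$. The objects in Lemma~\ref{lem:bar} do not depend on the map $f_x$. So $\hat p_j$ is computable in polynomial time from $w$ and $j$, and $u(y)$ from $w$, $j$ and $x\bmod\hat p_j$.

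Call $(M,c)$ an \emph{$a$-pair} if $M=B\,\hat p_{c\bmod B}$, $c<M$ and $u(c)=a$. This is decidable in polynomial time, and $M\le B2^{s'}$ has polynomially many bits. If $(M,c)$ is an $a$-pair and $y\bmod M=c$, then $y$ and $c$ have the same offset $j$, and their block numbers agree modulo $\hat p_j$. Hence $u(y)=u(c)=a$. Conversely, if $u(y)=a$ and $y$ has offset $j$, then for the same reason $M=B\hat p_j$ and $c=y\bmod M$ form an $a$-pair.

The Cook--Levin construction gives, in logarithmic space, a CNF formula $C_a$ whose satisfying assignments project exactly onto the $a$-pairs. Adding unused variables gives $N$ the required form.
\end{proof}

\section{Full proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let the OCG have $n=|S|$ states, and let the objective $\varphi$ be a Boolean combination of $\chi_1,\dots,\chi_l\in\LF$. We use a deterministic memory that changes at most exponentially often, as in \cite{AL04}. Between changes we summarize the part of the game above a counter value, as is usual for pushdown games \cite{Wal01}.

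\paragraph{The memory.}
Treat the subformulas $\F\chi$ of the $\chi_i$ as Boolean variables. For a state $s$, define a monotone Boolean function $D_s(\chi)$ of these variables. A literal is sent to its truth value in $s$, the map $D_s$ commutes with $\wedge$ and $\vee$, and $D_s(\F\chi)=\F\chi\vee D_s(\chi)$. Extend $D_s$ to monotone functions by substitution. Then $s\pi\models\chi$ exactly when $\pi\models D_s(\chi)$. Also $D_s(\beta)\ge\beta$ for every monotone function $\beta$.

A play $\pi$ satisfies $\chi$ exactly when applying these maps along some prefix turns $\chi$ into the constant $1$. The ``if'' direction follows from the equivalence above. The other direction is an induction on $\chi$ in which only $\F\chi$ needs an argument. Suppose $\chi$ holds at position $i$. After $i$ letters the function is at least the variable $\F\chi$. After one more letter it is at least $D_{\pi_i}(\chi)$, which later becomes $1$ by the induction hypothesis.

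The \emph{memory} $\mu$ is the tuple of functions obtained from $\chi_1,\dots,\chi_l$ by reading the play up to and including the current state. Its \emph{rank} is the number of zeros in their truth tables, which is at most $k_{\max}=|\varphi|2^{|\varphi|}$. Every change of memory lowers the rank, and the final memory determines the winner.

\paragraph{Periodicity.}
Put $K=(2^n)!$, $P_k=K^k$ and $t_k=k2^nK^k$. We claim that for a memory of rank less than $k$, the winner is the same at $(s,y)$ and $(s,y+P_k)$ whenever $y\ge t_k$. This is vacuous for $k=0$. Assume it for $k$, fix $\mu$ of rank at most $k$, and write $t=t_k$ and $P=P_k$.

Call a move an \emph{exit} if it changes the memory. We regard an exit as ending the play, with the winner of the position it leads to. The \emph{attacker} is the player who loses if no exit is ever taken. He is playing a reachability game. Let $A(y)\subseteq S$ be the set of states from which he wins with counter value $y$, and let $A(-1)=\emptyset$.

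For $Z\subseteq S$, consider the variant in which a non-exit move to counter value $y-1$ also ends the play, and wins for the attacker exactly when it enters $Z$. Let $f_y(Z)$ be the set of states from which he wins this variant with counter value $y$. Then
\begin{equation}\label{eq:up}
A(y)=f_y(A(y-1)).
\end{equation}
For $y>t$, no transition in this variant is disabled, and all exits lead to counter values at least $t$. The induction hypothesis therefore gives $f_{y+P}=f_y$. By \eqref{eq:up}, the sequence $A(t),A(t+P),A(t+2P),\dots$ is an orbit of a single map on $2^S$. From index $2^n$ on it has period $K$. Using \eqref{eq:up} again, $A(y+KP)=A(y)$ for all $y\ge t+2^nP$. Since $t+2^nP\le t_{k+1}$, the claim follows.

\paragraph{Computing the summaries.}
The set $f_y(Z)$ is the least $Y\subseteq S$ that contains every state from which, at counter value $y$, the attacker can force the next move to be
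\begin{itemize}
\item an exit that he wins, or
\item a non-exit move into $Z$ at value $y-1$, into $Y$ at value $y$, or into $f_{y+1}(Y)$ at value $y+1$.
\end{itemize}
One inclusion follows by induction on the stages of the fixed point. The other follows by induction on the number of moves the attacker needs, which is bounded for each winning position because the game is finitely branching. Thus $f_y=\Phi_y(f_{y+1})$ for a monotone operator $\Phi_y$ on monotone maps $2^S\to2^S$. Moreover $\Phi_{y+P}=\Phi_y$ for $y>t$.

Let $y>t$. Let $g_j$ be defined like $f_y$, except that the attacker also loses on a non-exit move to counter value $y+jP$. We let $g_0$ be constantly $\emptyset$. Periodicity gives
\[
g_{j+1}=\Phi_y\circ\dots\circ\Phi_{y+P-1}(g_j).
\]
The sequence is increasing. Its limit is $f_y$, since the attacker wins in boundedly many moves when he wins at all. A map $2^S\to2^S$ is a table of $n2^n$ bits, so the limit is reached by $j=n2^n$. Consequently, for every $y\geq 0$, we obtain $f_y$ by starting with the empty table at counter value $\max(y,t+1)+n2^nP$ and applying the operators $\Phi$ downwards to $y$.

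\paragraph{The algorithm.}
To find the winner at $(s,y)$ with memory $\mu$ of rank $k$, first use periodicity to reduce $y$ below $t_{k+1}+P_{k+1}$. Then compute $A(0),\dots,A(y)$ by \eqref{eq:up}, keeping only the latest set and recomputing each summary by a downward sweep. The winner of an exit is found by a recursive call for a memory of smaller rank.

One call stores a memory, a constant number of tables, and a constant number of counter values with $O(k_{\max}n2^n)$ bits each. The recursion depth is at most $k_{\max}+1$. The total space is exponential in $n+|\varphi|$. \qed

\end{document}
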